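# A Sharp Sensitivity Trade-off for Undirected Networks with Nonlinear Time-Varying Compensators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical strictly causal, discrete-time linear agents are coupled along the edges of an undirected graph by copies of one causal compensator, which may be nonlinear, time-varying and discontinuous. We prove that if the sensitivity has gain at most $M>1$ on every graph of weighted degree at most two, then over $T$ time steps no disturbance is attenuated by more than a factor $T^{\rho+o(1)}$, where $\rho=2-\frac{2}{\pi}\arcsin\frac1M$. This is the exponent given by Bode's gain–phase relation, and it cannot be lowered. Consequently, a rational agent admits such a compensator, with finite gain from load disturbances, exactly when its poles lie in the closed unit disc and those on the circle are simple. Double integrators are thus excluded. If gain is replaced by incremental gain, strings alone force the same exponent.

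## I. Introduction

A linear feedback loop with plant $P$ and compensator $C$ is judged largely by its sensitivity function
$$S=\frac{1}{1+PC}.$$
One would like $S$ to be very small at low frequencies and to have a modest peak $M$. Bode's gain–phase relation [1] sets these aims against each other, because a steeply falling loop gain comes with a large phase lag. In a single loop the lag matters only near crossover. In a growing network, every low frequency eventually lies near the crossover of some mode.

Pates and Yamamoto [2] studied the consequences for strings with a rational continuous-time loop. They showed that a pole in the open right half plane, or an imaginary axis pole of order three or more, makes the sensitivity at the end node unbounded as the string grows. A double pole on the axis leaves a persistent peak. They linked this peak to the accordion motion of long platoons [3], and took it as evidence that this motion is a fundamental limitation. Related limitations appear in [4]–[6].

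All of these results assume linear time-invariant (LTI) compensators, and there is reason to suspect that this matters. Reset elements were introduced precisely to obtain gain slope with less phase lag [7], and they can meet specifications that no LTI design meets [8]. Periodic compensators can enlarge gain margins [9]. Nonlinear time-varying feedback does not improve the optimal induced norm for one known LTI plant [10], but that theorem does not cover a decentralised design that must serve infinitely many networks.

We therefore ask whether the trade-off belongs to the network or to the LTI assumption. We keep the feedback structure of [2], work in discrete time, measure the whole sensitivity operator rather than one entry, and assume nothing about the compensator except causality. Two limitations result.

*1) Propagation Limitations:* Information crosses one edge per time step. On strings, this implies that a uniform sensitivity bound restricts the loop gain over $T$ steps to $O(T^2)$. The argument is adapted from Farnam and Sarlette [11], whose theorem on load disturbances and spacing errors is the closest nonlinear result we know. It rules out triple integrators but says nothing about double integrators, the case that arises in platoons. See Section III-A.

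*2) Gain–Phase Limitations:* An LTI loop that must work for all small Laplacian eigenvalues can have a lag of at most $\pi-\arcsin(1/M)$ where its gain is large. Under Bode's relation, this lag corresponds to the slope
$$\rho(M)=2-\frac2\pi\arcsin\frac1M<2. \tag{1}$$
Our main result is that the same number binds every causal compensator. If the sensitivity gain is at most $M$ on all undirected graphs of weighted degree at most two, then the loop gain over $T$ steps is at most $T^{\rho(M)+o(1)}$. LTI loops attain every smaller exponent. The corresponding statement for a single loop with an unknown gain is false, so the limitation comes from the interconnection itself. The theorem is proved in Section III-B. In Section III-C we use it to determine which rational agents can be controlled in this way, and to treat incremental gain on strings.

Multipliers are a standard sufficient certificate for networks of arbitrary size [12], [13]. Our proof starts from an approximate converse, in the spirit of [14], [15]. We build graphs whose node signals fill out a Gaussian cloud, so that a discrete form of Stein's identity [16] averages the nonlinearity away. The error in this converse grows with the dimension of the signal space. We overcome it by descending through shorter and shorter time windows, with a new multiplier in each.

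## Notation

Signals are real sequences indexed by $t=0,1,2,\dots$. For a signal $y$ with $N$ components,
$$\|y\|_T^2=\sum_{t<T}\sum_{i=1}^N y_i(t)^2,\qquad \operatorname{rms}_T(y)=\frac{\|y\|_T}{\sqrt{NT}}.$$
A map on signals is *causal* if its output at time $t$ depends only on inputs at times $s\le t$, and *strictly causal* if it depends only on those with $s<t$. Vectors in $\mathbb R^T$ are identified with signals that vanish from time $T$ on. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a matrix $A$, $|A|=(A^\top A)^{1/2}$ and $\|A\|_1=\operatorname{tr}|A|$.

## II. Problem Description

A *network* is a connected graph on nodes $1,\dots,N$ and a ground node $0$, with positive edge weights. The weights of the edges meeting any one of the nodes $1,\dots,N$ sum to at most $2$. Each edge is given an orientation. For an edge $a$ from $i$ to $j$ we put $(By)_a=y_i-y_j$, where $y_0=0$, and $W$ is the diagonal matrix of weights. The eigenvalues of $L=B^\top WB$ lie in $(0,4]$.

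The *string* of length $N$ has unit weight edges from $i$ to $i+1$ for $i<N$, and from $N$ to the ground. It is the network of [2], and we write $L_N$ for its matrix $L$.

Every node carries a copy of a linear, strictly causal, scalar agent $P$. Every edge carries a copy of a causal scalar compensator $C$. They are interconnected by
$$y=d+Pu,\qquad u=-B^\top W\,C(By).$$
Thus each edge measures a difference and applies equal and opposite inputs to its two ends. No continuity, time invariance or finite memory is required of $C$. In terms of the strictly causal loop $G=PC$,
$$d=y+B^\top W\,G(By). \tag{2}$$
By strict causality, (2) is a bijection between disturbances $d$ and outputs $y$. The map $d\mapsto y$ is the *sensitivity operator*. A load $f$ at the agent inputs corresponds to $d=Pf$.

We say that $G$ has the *scale-free bound* $(M,b)$, where $M>1$ and $b\ge0$, if
$$\operatorname{rms}_T(y)\le M\operatorname{rms}_T(d)+b \tag{3}$$
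for every network, every $d$ and every $T$. The case $b=0$ is the usual induced gain. A positive $b$ leaves room for quantisation or limit cycles.

Two observations will be used later.

**(O1)** For fixed $y$, the right side of (2) is continuous in the weights. Shrinking the weights slightly and adding edges of tiny weight shows that a scale-free bound extends to graphs that are disconnected or do not meet the ground.

**(O2)** If $G$ is linear, possibly time-varying, then (3) with $b=0$ on all strings implies the scale-free bound $(M,0)$. Indeed, diagonalising $L_N$ shows that $(I+\lambda G)^{-1}$ has norm at most $M$ on each finite horizon whenever $\lambda$ is an eigenvalue of some $L_N$. These eigenvalues, $2-2\cos\frac{(2k-1)\pi}{2N+1}$, are dense in $[0,4]$. On a finite horizon the inverse is a polynomial in $\lambda$, so the bound holds on all of $[0,4]$. Diagonalising $L$ finishes the argument.

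For linear compensators, then, our problem is the string problem.

## III. Results

### A. Propagation Limitations

We begin with what follows from the finite speed of information. This bound is also needed in the proof of the main theorem.

**Theorem 1.** *Let $G$ be strictly causal, and suppose that (3) holds for the string of length $N$, with $T=N$ and all $d$. Then every scalar signal $e$ satisfies*
$$\operatorname{rms}_N(G(e))\le(1+M)N^2\operatorname{rms}_N(e)+bN.$$

An example shows the reach of this bound.

*Example 1.* Let $P(z)=z^{m-1}/(z-1)^m$. A unit constant load gives $d(t)=\binom{t+m-1}{m}$. Suppose that $C$ keeps the output $y$ of the string of length one bounded under this load. Then $G(y)=d-y$ grows like $t^m$. Taking $e=y$ shows that, for $m\ge3$, the sensitivity gain of the string of length $N$ is at least of order $N^{m-2}$. For $m=2$ there is no conclusion.

*Proof.* Apply the disturbance $d_i=(N+1-i)e$, for which every component of $Bd$ equals $e$. Let $e_i=(By)_i$, $v_i=G(e_i)$ and $x=y-d$. With $v_0=0$ and $x_{N+1}=0$,
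$$x_i=v_{i-1}-v_i,\qquad e_i=e+x_i-x_{i+1}.$$
We claim that $v_i(t)=G(e)(t)$ whenever $i>t$. For $t=0$ this is strict causality. If it holds at all times $s<t$, then $x_i(s)=0$, and hence $e_i(s)=e(s)$, for $i>s+1$. When $i>t$ this covers every $s<t$, so the claim holds at time $t$.

Hence $G(e)=v_N=-\sum_i x_i$ before time $N$, and
$$\|G(e)\|_N\le\sqrt N\,\|x\|_N\le\sqrt N\big((1+M)\|d\|_N+bN\big).$$
Since $\|d\|_N\le N^{3/2}\|e\|_N$, the result follows. ∎

### B. Gain–Phase Limitations

The next theorem replaces the exponent $2$ by the exact one. Its second inequality says that a cap on the amplification of disturbances forces a cap on their attenuation.

**Theorem 2.** *Let $M>1$, and let $\rho=\rho(M)$ be given by (1).*

*1) For every $\sigma>\rho$ there is a constant $K$, depending only on $M$ and $\sigma$, with the following property. If a strictly causal $G$ has the scale-free bound $(M,b)$, then for every scalar signal $e$ and every $T$,*
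$$\operatorname{rms}_T(G(e))\le KT^\sigma\big(\operatorname{rms}_T(e)+b\big). \tag{4}$$
*Moreover, in every network and for every disturbance,*
$$\operatorname{rms}_T(y)+b\ \ge\ \frac{\operatorname{rms}_T(d)}{(1+4K)\,T^{\sigma}}. \tag{5}$$

*2) For every $0<\sigma<\rho$ there is a strictly causal LTI loop with the scale-free bound $(M,0)$ whose step response grows like $t^\sigma$. Hence neither (4) nor (5) holds in general with an exponent below $\rho$.*

Two examples come before the proof. The first treats the vehicle model. The second shows that the theorem cannot be obtained one mode at a time.

*Example 2.* Take $m=2$ in Example 1, so that a constant force gives $d(t)=t(t+1)/2$. Suppose that the loop has some scale-free bound, and choose $\rho<\sigma<2$. For a single vehicle, (5) shows that $\operatorname{rms}_T(y)$ grows at least like $T^{2-\sigma}$. Therefore any causal compensator that holds one vehicle within a bounded distance of its target under a constant force has unbounded sensitivity over the class of networks. This includes reset, switching and adaptive laws.

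*Example 3.* Define $G(e)(t)=2^{t-2}e(0)$ if $t\ge1$ and $e(1)=\dots=e(t-1)=0$, and $G(e)(t)=0$ otherwise. Consider the scalar loop $d=e+\lambda G(e)$ with any $\lambda\in[0,4]$. Let $s\ge1$ be the first time, if any, at which $e(s)\ne0$. At every other time $e(t)$ equals $0$ or $d(t)$, while $|e(s)-d(s)|\le2|d(s-1)|$. Thus $\|e\|_T\le3\|d\|_T$ for all these $\lambda$. Yet the response of $G$ to a unit pulse grows exponentially.

*Proof.* There are four stages. Stage 1 shows that $G$ is almost passive with respect to a linear multiplier. Stage 2 is the matrix inequality in which the exponent appears. Stage 3 combines these with causality to prove part 1, and Stage 4 proves part 2.

In Stages 1–3, $G$ has the scale-free bound $(M,b)$ and $\sigma>\rho$. Fix $\kappa$ with
$$\sqrt{1-M^{-2}}<\kappa<1,\qquad \beta:=\tfrac2\pi\arcsin\kappa<\sigma-1.$$
This is possible because $1+\beta\to\rho$ as $\kappa$ decreases to $\sqrt{1-M^{-2}}$. On a horizon $T$ we regard $G$ as a map of $\mathbb R^T$ into itself.

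***Stage 1: A multiplier.***

**Lemma 1.** *There is a constant $K_1$, depending only on $M$ and $\kappa$, such that the following holds. Let $E$ be an $n$-dimensional subspace of $\mathbb R^T$, and let $r>0$ satisfy $r\ge b\sqrt T$. Then there is a real matrix $Z$ with $\|Z-I\|\le\kappa$ and*
$$\langle e,ZG(e)\rangle\ge-K_1nr^2\ln(2T)\quad\text{for all } e\in E \text{ with } \|e\|\le r.$$

*Proof of Lemma 1.* *(a) Reduction.* The admissible $Z$ form a compact convex set, and each $e$ imposes a closed condition. It therefore suffices to treat finitely many nonzero vectors $e_1,\dots,e_\nu$. Put $v_a=G(e_a)$. By Theorem 1,
$$\|v_a\|\le V:=(2+M)T^2r.$$
For a probability vector $\theta$ let $A=\sum_a\theta_av_ae_a^\top$. Then
$$\max_{\|Z-I\|\le\kappa}\sum_a\theta_a\langle e_a,Zv_a\rangle=\operatorname{tr}A+\kappa\|A\|_1.$$
By the minimax theorem, it is enough to prove for each $\theta$ that
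$$\operatorname{tr}A+\kappa\|A\|_1\ge-K_1nr^2\ln(2T). \tag{6}$$

*(b) Nodes with masses.* Consider a finite ungrounded graph with node masses $\mu_i>0$, in which the weights meeting node $i$ sum to at most $2\mu_i$. Given $y_i\in\mathbb R^T$, put $d_i=y_i+\mu_i^{-1}(B^\top WG(By))_i$. Then
$$\Big(\sum_i\mu_i\|y_i\|^2\Big)^{1/2}\le M\Big(\sum_i\mu_i\|d_i\|^2\Big)^{1/2}+r\Big(\sum_i\mu_i\Big)^{1/2}. \tag{7}$$
For integer masses, replace node $i$ by $\mu_i$ copies carrying $y_i$. Replace an edge of weight $w$ from $i$ to $j$ by all $\mu_i\mu_j$ edges between the copies, each of weight $w/(\mu_i\mu_j)$. Then (7) follows from (3) and (O1). Scaling masses and weights together gives (7) for rational masses. Approximating the masses from above gives it in general.

*(c) A discrete Gaussian identity.* Let $\phi$ be the standard normal density. For $0<\eta\le1$ define
$$\psi(s)=s\phi(s)\mathbf 1_{\{|s|\le1/\eta\}},\qquad h(u)=\eta\sum_{k\ge0}\psi\big(|u|+(k+\tfrac12)\eta\big),$$
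and let $F_\eta^\pm(s)=h(s\mp\eta/2)/\phi(s)$. We claim that, for an absolute constant $K_0$,
$$0\le F^\pm_\eta\le2,\qquad \big\|F^+_\eta(s)-F^-_\eta(s)-\eta s\big\|_{L^2(\phi)}\le K_0e^{-1/(8\eta^2)}. \tag{8}$$

For $u\ge0$ we have $\phi(u+\eta)\le e^{-\eta u}\phi(u)$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, it follows that $\eta\psi(u)\le2(\phi(u)-\phi(u+\eta))$. Telescoping gives $h(u)\le2\phi(|u|+\eta/2)$, which proves the first claim.

For the second, the oddness of $\psi$ gives
$$h(s-\tfrac\eta2)-h(s+\tfrac\eta2)=\eta\psi(s)-\mathbf 1_{\{|s|<\eta/2\}}\;\eta\sum_{k\in\mathbb Z}\psi(s+k\eta).$$
Without the cut-off in $\psi$, Poisson summation would bound $|\eta\sum_k\psi(s+k\eta)|$ by $2\sum_{j\ge1}(2\pi j/\eta)e^{-2\pi^2j^2/\eta^2}$. The cut-off changes this quantity by at most $4\phi(1/\eta)$, because $u\phi(u)$ decreases for $u\ge1$. Also $\phi(s)\ge\phi(1/2)$ when $|s|<\eta/2$. The only other error is $\eta s\mathbf 1_{\{|s|>1/\eta\}}$, whose norm in $L^2(\phi)$ is $O(e^{-1/(8\eta^2)})$. This proves (8).

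*(d) The test networks.* Let $0<\eta\le1$, to be chosen in (e). The matrix $|A|$ maps $E$ into itself and vanishes on $E^\perp$. On $E$ define
$$\Sigma=\frac{|A|}{2\kappa}+\frac{r^2}{\eta^2}I.$$
Let $Y$ be a centred Gaussian vector in $E$ with covariance $\Sigma$ and density $\mu$. Put
$$\eta_a=\langle e_a,\Sigma^{-1}e_a\rangle^{1/2}\le\eta,\qquad s_a(y)=\frac{\langle e_a,\Sigma^{-1}y\rangle}{\eta_a},\qquad f_a^\pm(y)=F^\pm_{\eta_a}(s_a(y)).$$
Each $s_a(Y)$ is standard normal. Replacing $y$ by $y-e_a$ lowers $s_a(y)$ by $\eta_a$ and leaves $\mu(y)/\phi(s_a(y))$ unchanged. Therefore
$$\mu(y)f^+_a(y)=\mu(y-e_a)f^-_a(y-e_a). \tag{9}$$

Fix $y_*\in E$ and take the grid $\{1,\dots,\ell\}^\nu$ as node set. Node $k$ carries the signal $y_k=y_*+\sum_ak_ae_a$ and has mass $\mu(y_k)$. If $k_a>1$, draw an edge from $k$ to the node obtained by lowering $k_a$ by one, with weight $\frac12\theta_a\mu(y_k)f_a^+(y_k)$. Edges of weight zero are omitted.

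The difference across such an edge is $e_a$, so its loop output is $v_a$. By (8) and (9), the weights meeting $k$ sum to at most $2\mu(y_k)$. Thus $\|d_k\|\le\|y_k\|+2V$ at every node, and at interior nodes
$$d_k=y_k+X(y_k),\qquad X(y):=\tfrac12\sum_a\theta_a\big(f_a^+(y)-f_a^-(y)\big)v_a.$$
Take the $L^2$ norm of (7) with respect to Lebesgue measure $dy_*$ on $E$, divide by $\ell^{\nu/2}$, and let $\ell\to\infty$. Each boundary node contributes a bounded integral, and the proportion of such nodes tends to zero. We obtain
$$(\operatorname{tr}\Sigma)^{1/2}\le M\big(\mathbb E\|Y+X(Y)\|^2\big)^{1/2}+r. \tag{10}$$

*(e) Conclusion.* Since $\sum_a\theta_a\eta_as_a(y)v_a=A\Sigma^{-1}y$, (8) gives
$$\big(\mathbb E\|X(Y)-\tfrac12A\Sigma^{-1}Y\|^2\big)^{1/2}\le K_0Ve^{-1/(8\eta^2)}.$$
Let $\delta=1/M-\sqrt{1-\kappa^2}>0$ and set $\eta^{-2}=K_1\ln(2T)$. If $K_1\ge16$ is large enough in terms of $M$ and $\kappa$, then for all $T$,
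$$r+K_0Ve^{-1/(8\eta^2)}\le\delta r/\eta\le\delta(\operatorname{tr}\Sigma)^{1/2}.$$
Now (10) yields
$$(1-\kappa^2)\operatorname{tr}\Sigma\le\mathbb E\|Y+\tfrac12A\Sigma^{-1}Y\|^2=\operatorname{tr}\Sigma+\operatorname{tr}A+\tfrac14\operatorname{tr}(\Sigma^{-1}|A|^2).$$
The last term is at most $\frac\kappa2\|A\|_1$, and $\kappa^2\operatorname{tr}\Sigma\le\frac\kappa2\|A\|_1+nr^2/\eta^2$. This gives (6). □

***Stage 2: Triangular systems of vectors.***

The next lemma improves on the triangle inequality by a power of the number of terms. It is an estimate of the type proved for bases by Gurarii and Gurarii [17] and James [18]. The exponent $1+\beta$ also appears in Szegő's form of Markov's inequality at a corner [19].

We use the Crouzeix–Palencia theorem [20]: if $g$ is holomorphic near the numerical range of a square matrix $H$, then $\|g(H)\|$ is at most $1+\sqrt2$ times the maximum of $|g|$ on that range.

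**Lemma 2.** *Let $\|Z-I\|\le\kappa$, and let $x_1,\dots,x_R\in\mathbb R^T$ satisfy $\langle x_j,Zx_k\rangle=0$ for $j>k$. Then*
$$\Big\|\sum_kx_k\Big\|^2\le\frac{10}{1-\kappa}\,R^{1+\beta}\max_k\|x_k\|^2.$$

*Proof of Lemma 2.* Discard zero vectors and put $\xi=\max_k\|x_k\|$. The matrix $H_{jk}=\langle x_j,Zx_k\rangle$ is triangular with diagonal entries in $(0,2\xi^2]$. In particular, the $x_k$ are linearly independent. For complex $x$ we have $\big|x^*Zx-\|x\|^2\big|\le\kappa\|x\|^2$. The numerical range of $H$ therefore lies in the sector $\{z\ne0:|\arg z|\le\beta\pi/2\}$.

Let $\alpha_k=H_{kk}^{1/\beta}$ and
$$g(z)=z\Big(1-\prod_k\frac{z^{1/\beta}-\alpha_k}{z^{1/\beta}+\alpha_k}\Big).$$
The product is a holomorphic multiple of the characteristic polynomial of $H$, so $g(H)=H$. On the sector, $\operatorname{Re}z^{1/\beta}\ge0$. Each factor of the product then has modulus at most one, and differs from one by at most $2\alpha_k|z|^{-1/\beta}$. Using $\min(1,x)\le x^\beta$,
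$$|g(z)|\le2|z|\min\Big(1,|z|^{-1/\beta}\sum_k\alpha_k\Big)\le2\Big(\sum_k\alpha_k\Big)^\beta\le4R^\beta\xi^2.$$
Hence $\|H\|\le10R^\beta\xi^2$. Finally, $(1-\kappa)\|\sum_kx_k\|^2\le\sum_{j,k}H_{jk}\le R\|H\|$. □

***Stage 3: Descent through time windows.***

Put $c=2/(1-\kappa)\ge2$. For an integer $R\ge2$ let
$$q=(45cR^{1+\beta})^{1/2},\qquad Q=31c^2q.$$
Then $Q\ge4$ and $Q^2\ge R$. As $1+\beta<\sigma$, we can fix $R$ so large that $Q^2<R^\sigma$. Let $T=R^m$, let $r_0>0$ satisfy $r_0\ge b\sqrt T$, and put $r_l=Q^lr_0$.

A *cell of level $l$*, for $0\le l\le m$, consists of a window $[t,t')\subset[0,T)$ of length $R^{m-l}$ and a past input $p$, supported in $[0,t)$, with $\|p\|\le r_l$. Its *members* are the signals $p+g$, where $g$ is supported in the window and $\|g\|\le r_l$. Its *spread* is the supremum of $\|G(e)-G(e')\|_{t'}$ over members $e,e'$.

Spreads are finite by Theorem 1. At level $m$ they are zero, by strict causality. There is one cell of level $0$, with past $p_0=0$. We will show that its spread $D_0$ satisfies
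$$D_0\le\Gamma r_0,\qquad \Gamma:=K_1c^2(m+1)Q^{2m+2}\ln(2T). \tag{11}$$

Suppose not. We construct cells of levels $0,\dots,m$ with nested windows, pasts $p_l$ and spreads $D_l$, such that $p_{l+1}$ is a member of cell $l$ and
$$J_{l+1}\ge4J_l,\qquad J_l:=r_lD_l. \tag{12}$$
As $J_0>0$ and $J_m=0$, this is a contradiction.

Assume that cells $0,\dots,l$ have been constructed, with $l<m$. Let $[t,t')$ be the last window, and write $p,r,D,J$ for $p_l,r_l,D_l,J_l$. In steps (a)–(d), all vectors and inner products are taken in $\mathbb R^{t'}$.

*(a) The multiplier for this window.* Let $E$ be spanned by $p_1,\dots,p_l$ and the signals supported in $[t,t')$. Apply Lemma 1 on the horizon $t'$, with radius $cr_{l+1}$. Since $\dim E\le l+R^{m-l}$ and $(l+R^{m-l})Q^{2l}\le(m+1)Q^{2m}$, the error term is at most $\Gamma r_0^2\le J_0$. We obtain $Z$ with $\|Z-I\|\le\kappa$ such that
$$\Phi(e):=J_0+\langle e,ZG(e)\rangle\ge0\quad\text{for all } e\in E \text{ with } \|e\|\le cr_{l+1}. \tag{13}$$

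*(b) Upper bounds by reflection.* For $j<l$, both $p_{j+1}$ and its reflection $\bar p=2p_j-p_{j+1}$ lie in $E$ and are members of cell $j$. Their norms are at most $2r_j$, and their outputs are within $D_j$ of $G(p_j)$. Using $\|Z\|\le2$ and (13),
$$\Phi(p_{j+1})\le\Phi(p_{j+1})+\Phi(\bar p)\le2\Phi(p_j)+8J_j.$$
Since $\Phi(p_0)=J_0$, induction and (12) give $\Phi(p_j)\le4J_j$ for $j\le l$.

Now let $v$ be the output of any member of cell $l$. Then
$$J_0+\langle p,Zv\rangle\le\Phi(p)+2J\le6J.$$
If $g$ is supported in $[t,t')$ and $\|g\|\le r$, then
$$0\le\Phi(p-g)\le J_0+\langle p-g,Zv\rangle+4J,$$
so $\langle g,Zv\rangle\le10J$. By scaling, every $g$ supported in $[t,t')$ satisfies
$$J_0+\langle p+g,Zv\rangle\le6J+10D\|g\|. \tag{14}$$

*(c) Choice of the next cell.* Divide the window into $R$ equal parts, with endpoints $t=t_0<\dots<t_R=t'$. For a vector $x$, let $\Pi_kx$ be the vector that agrees with $x$ before $t_k$ and for which $Z\Pi_kx$ vanishes from $t_k$ on. It exists and is unique because every principal submatrix of $Z$ is invertible. The map $\Pi_k$ is linear, $\Pi_R=I$, and
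$$(1-\kappa)\|\Pi_kx\|^2\le\langle\Pi_kx,Z\Pi_kx\rangle=\langle x,Z\Pi_kx\rangle\le2\|x\|\,\|\Pi_kx\|.$$
Thus $\|\Pi_k\|\le c$. Define $\Pi_k'$ in the same way with $Z^\top$ in place of $Z$. It obeys the same bound.

All members of cell $l$ have the same output before $t$, and hence the same value of $\Pi_0G(e)$. So some member $e$ has an output $v=G(e)$ with $\|v-\Pi_0v\|\ge D/3$. Write
$$v-\Pi_0v=\sum_{k=1}^Rx_k,\qquad x_k=\Pi_kv-\Pi_{k-1}v.$$
The vector $x_k$ vanishes before $t_{k-1}$, and $Zx_k$ vanishes from $t_k$ on. Lemma 2 therefore applies, and gives an index $k$ with
$$\|x_k\|\ge D/q. \tag{15}$$
Take $[t_{k-1},t_k)$ as the next window, and let $p_{l+1}$ be $e$ truncated at $t_{k-1}$. This is a member of cell $l$, with norm at most $2r\le r_{l+1}$.

*(d) A probing input.* Let
$$e'=\Pi_k'(e-\tau x_k),\qquad \tau=\frac{r_{l+1}}{2\|x_k\|}.$$
We have $\|e-\tau x_k\|\le2r+r_{l+1}/2\le r_{l+1}$. Hence $\|e'\|\le cr_{l+1}$. Also $e'\in E$, because $e'$ agrees with $p$ before $t$.

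Truncated at $t_k$, both $e$ and $e'$ are members of the new cell. By causality, $\|G(e')-v\|_{t_k}\le D_{l+1}$. The later outputs do not enter $\Phi(e')$, since $Z^\top e'$ vanishes from $t_k$ on. Thus
$$0\le\Phi(e')\le J_0+\langle\Pi_k'e,Zv\rangle-\tau\langle\Pi_k'x_k,Zv\rangle+2cJ_{l+1}. \tag{16}$$

Here $\Pi_k'e=p+g$, with $g$ supported in $[t,t')$ and $\|g\|\le\|\Pi_k'e\|\le2cr$. By (14), the first two terms on the right of (16) sum to at most $6J+20cJ\le23cJ$.

For the third term, split $v=\Pi_{k-1}v+x_k+(v-\Pi_kv)$. The vectors $\Pi_k'x_k$ and $Z\Pi_{k-1}v$ have disjoint supports. So do $Z^\top\Pi_k'x_k$ and $v-\Pi_kv$. Moreover, $\Pi_k'x_k$ agrees with $x_k$ on the support of $Zx_k$. With (15), this gives
$$\tau\langle\Pi_k'x_k,Zv\rangle=\tau\langle x_k,Zx_k\rangle\ge\frac{r_{l+1}\|x_k\|}{c}\ge\frac{QJ}{cq}=31cJ.$$
Now (16) implies $0\le-8cJ+2cJ_{l+1}$, which is (12). This completes the construction and proves (11).

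*(e) Proof of (4) and (5).* As $Q^2<R^\sigma$, we have $\Gamma\le K_2T^\sigma$, with $K_2$ depending only on $M$ and $\sigma$. Let $e^0$ be the output of the string of length one when $d=0$. Then $G(e^0)=-e^0$ and $\|e^0\|_T\le b\sqrt T$. For any signal $e$ and any $r_0>\|e\|_T+b\sqrt T$, (11) gives
$$\|G(e)\|_T\le D_0+\|e^0\|_T\le(K_2T^\sigma+1)r_0.$$
This proves (4) when $T$ is a power of $R$. For other $T$, truncate $e$ at $T$ and pass to the next power of $R$. Only the constant changes.

In any network, $\|W^{1/2}B\|\le2$ and the weights sum to at most $2N$. Applying (4) on each edge,
$$\|B^\top WG(By)\|_T\le2KT^\sigma\big(2\|y\|_T+b\sqrt{2NT}\big).$$
Together with (2), this gives (5).

***Stage 4: Sharpness.***

Let $0<\sigma<\rho$. We use a discrete version of Bode's ideal characteristic [1],
$$G(z)=\varepsilon z^{-1}(1-z^{-1})^{-\sigma},\qquad |z|>1.$$
The last factor has argument at most $\sigma\pi/2$ in modulus. So in a neighbourhood of $z=1$,
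$$|\arg G(z)|\le\rho\pi/2=\pi-\arcsin(1/M).$$
There $|1+\lambda G(z)|\ge1/M$ for all $\lambda\ge0$. Outside this neighbourhood $|G|=O(\varepsilon)$, so for small $\varepsilon>0$ the same bound holds for $\lambda\in[0,4]$.

Thus $(1+\lambda G)^{-1}$ is analytic and bounded by $M$ on $|z|>1$. Diagonalising $L$ gives the scale-free bound $(M,0)$. The step response is asymptotic to a positive multiple of $t^\sigma$. Taking $e$ to be a step in (4), and $y$ to be a step on the string of length one in (5), shows that this loop violates both inequalities for every exponent below $\sigma$. ∎

### C. Admissible Agents and Strings

Theorem 2 settles which rational agents allow a scale-free bound together with rejection of load disturbances. Nonlinear and time-varying compensators add nothing to the list.

**Theorem 3.** *For a real rational, strictly proper $P$, the following are equivalent.*

1. *Some causal compensator gives a scale-free bound, and makes the string of length one with $d=Pf$ satisfy $\operatorname{rms}_T(y)\le\gamma(\operatorname{rms}_T(f)+1)$ for some $\gamma$ and all $f$ and $T$.*
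2. *The poles of $P$ lie in $|z|\le1$, and those on $|z|=1$ are simple.*
3. *For every $M>1$, some LTI compensator with finite impulse response gives the scale-free bound $(M,0)$ and internally stabilises every network.*

*Proof.* Assume 1. By (5) there is $0<\sigma<2$ such that $\operatorname{rms}_T(Pf)=O(T^\sigma)$ for every bounded $f$. Hence $\sum_{t<T}|(Pf)(t)|=O(T^{\sigma+1})$. Apply this to the real and imaginary parts of $f(t)=\zeta^t$, where $|\zeta|=1$. The transform $P(z)z/(z-\zeta)$ is then analytic in $|z|>1$ and is $O((|z|-1)^{-\sigma-1})$ as $|z|\downarrow1$. So $P$ has no pole outside the circle, and any pole at $\zeta$ has order at most $\sigma<2$. This proves 2.

Assume 2. We use a standard low gain design. Let $\zeta_k$ be the poles on the circle and $a_k$ their residues. Choose a real polynomial $C_0$ in $z^{-1}$ that takes the value $\zeta_k/a_k$ at $z=\zeta_k$. Then $PC_0-\sum_k\zeta_k/(z-\zeta_k)$ is bounded on $|z|>1$, and each term of the sum has real part at least $-1/2$ there. So $\operatorname{Re}PC_0$ is bounded below.

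For $C=\varepsilon C_0$ with small $\varepsilon>0$, we get $\operatorname{Re}(1+\lambda PC)\ge1/M$ for all $|z|>1$ and $\lambda\in(0,4]$. This gives the scale-free bound. Since $(1+\lambda PC)^{-1}$ vanishes at each $\zeta_k$, the function $P/(1+\lambda PC)$ is also stable, and 3 follows. Clearly 3 implies 1. ∎

For nonlinear compensators, the proof of Theorem 2 uses graphs other than strings. These are not needed if the sensitivity is bounded incrementally.

**Corollary 1.** *Let $G$ be strictly causal and $M>1$. Suppose that on every string, any two solutions of (2) satisfy $\|y-y'\|_T\le M\|d-d'\|_T$ for all $T$. Then, with $\sigma$ and $K$ as in part 1 of Theorem 2,*
$$\|G(e)-G(e')\|_T\le KT^\sigma\|e-e'\|_T\quad\text{for all } e,e',T.$$

In particular, a compensator with $C(0)=0$ that keeps the vehicle of Example 2 bounded under a constant force has unbounded incremental sensitivity gain on strings.

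*Proof.* Fix $T$. On the string of length one, $d\mapsto d-y$ is strictly causal and Lipschitz. Solving one time step after another shows that $d$ is a Lipschitz function of $y$ on $\mathbb R^T$. So $G$ is Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere.

Let $H$ be its derivative at a point $e$. It is strictly lower triangular. On the string of length $N$, linearise (2) at $y_i=(N+1-i)e$, where every edge has input $e$. This gives $\|(I+L_N\otimes H)^{-1}\|\le M$ for all $N$. Regard $H$ as a linear loop with zero output from time $T$ on. By (O2) it has the scale-free bound $(M,0)$, so $\|H\|\le KT^\sigma$ by Theorem 2. A Lipschitz map whose derivative obeys this bound almost everywhere has Lipschitz constant at most $KT^\sigma$. ∎

## IV. Conclusions

For identical discrete-time agents coupled by identical causal edge compensators, a sensitivity bound $M$ on all graphs of weighted degree at most two limits disturbance attenuation to the exponent $2-\frac2\pi\arcsin\frac1M$. LTI loops already approach this exponent, so nonlinearity and time variation cannot raise it. In particular, within this architecture no compensator both holds a double integrator against a constant load and keeps its sensitivity bounded over all networks.

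Two questions remain open. The test graphs of Lemma 1 have bounded weighted degree but many neighbours per node, and we do not know whether a non-incremental bound on strings alone excludes double integrators. We also do not know whether (4) holds at $\sigma=\rho$. Designs that use communication between compensators, or different compensators on different edges as in [21], lie outside the model.
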